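# Optimal Transport Gives the Exact Entropy Production of Moving Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the least entropy production needed to rearrange information in space. The medium is a finite network of overdamped or inertial Langevin sites with smooth on-site forces and separable pair couplings, such as springs, whose strength is limited by a diffusivity $\mathcal D$. Carrying information from a spatial distribution $\mu$ to a distribution $\nu$ in time $T$ costs $W^2(\mu,\nu)/(2\mathcal DT)$, where $W$ is the quadratic Wasserstein distance. This is the exact infimum over messages and over networks of any size, in the limit of short range, fine resolution and small loss. The lower bound holds for each network with an explicit finite-range correction, and bistable fronts approach it. The proof applies the Shannon chain rule along a moving cut. The same cut gives steady-state bounds, with optimal constants, on the dissipation needed to learn about a distant autonomous signal.

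---

The least entropy production (EP) needed to move Brownian particles in finite time is a squared Wasserstein distance [1–3]. This fact underlies the finite-time costs of erasure and measurement [4,5], where distance is measured in the state space of a device. Communication is different, because a message can cross a medium while every particle stays close to its place. Landauer argued that it has no minimal cost when done slowly [6]. At finite speed, dissipation has been related to the precision and information of individual channels [7,8] and to the positional noise of traveling waves [9]. Locality limits signal speed without reference to dissipation [10]. A cost per bit and per unit length has been postulated for circuits [11]. Bryant and Machta calculated distance-dependent costs for particular media in linear response, and left excitable media open [12]. These works do not give the minimum over all media and all encodings.

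Cho and Jeong recently wrote the EP rate in terms of mutual information (MI) and used the chain rule to split it into self and interaction channels [13]. They found that only the interaction channel pays for learning. Their decomposition concerns one fixed partition. We ask what it implies when the partition is swept through an extended medium.

The answer is that information obeys the same transport law as matter. In the class of networks defined below, moving one nat costs as much as moving one Brownian particle whose diffusion constant is twice the diffusivity of the medium. Redundant coding, amplification, external clocks and inertia cannot lower this cost. We also obtain a learning-rate bound whose resistance is set by distance.

*Main identity*.—Consider finitely many sites at fixed positions $r_i\in\mathbb R^d$. Site $i$ carries a vector coordinate $x_i$ obeying

$$
\tau_i\ddot x_i+\dot x_i=F_i+\sqrt2\,\xi_i,\qquad
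F_i=f_i(x_i,t)+\sum_{j\ne i}\mathsf C_{ij}(x_i,t)\,b_{ij}(x_j). \tag{1}
$$

The $\xi_i$ are independent unit white noises and $\tau_i\ge0$. Sites with different masses, frictions and temperatures take this form after division by the friction and a rescaling of $x_i$. The state $X_i$ is $x_i$ if $\tau_i=0$, and $(x_i,u_i)$ with $u_i=\dot x_i$ otherwise. We assume smooth forces and positive, rapidly decaying densities, as specified in the Supplemental Material (SM).

Each $b_{ij}$ is a 1-Lipschitz map into a Euclidean space of any dimension, and $\|\mathsf C_{ij}\|\le J_{ij}=J_{ji}$. We call such couplings *separable*. Examples are springs, $J\tanh x_j$ and $J\sin(x_j-x_i)$. They need not be reciprocal. The network has range $a$ and diffusivity at most $\mathcal D$ if

$$
J_{ij}=0\ \text{ for }|r_i-r_j|>a,\qquad
\frac12\sum_jJ_{ij}\,[\hat n\cdot(r_j-r_i)]^2\le\mathcal D \tag{2}
$$

for every $i$ and every unit vector $\hat n$. For a cubic lattice of springs, $\mathcal D$ is the coefficient in $\partial_tx=\mathcal D\nabla^2x+\cdots$. No bound is placed on the strength of $f_i$.

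A message $M$ with finitely many values is encoded in the initial state. The forces do not depend on it unless we say so. Let $p^M_t$ be the density given $M$, and let $\langle\cdot\rangle$ average over everything, including $M$. With $k_{\rm B}=1$, the total EP is [14,15]

$$
\Sigma=\int_0^T\!\sum_i\sigma_i\,\mathrm dt,\qquad \sigma_i=\langle|v_i|^2\rangle,\qquad
v_i=\begin{cases}F_i-\nabla_{x_i}\ln p^M_t,&\tau_i=0,\\ u_i+\tau_i^{-1}\nabla_{u_i}\ln p^M_t,&\tau_i>0.\end{cases} \tag{3}
$$

Write $I_t(S)=I(M;X_S(t))$ for a set $S$ of sites. Because of redundancy and synergy, $I_t$ is not additive, so we describe the location of information by inequalities. Let $\mu,\nu$ be compactly supported finite measures on $\mathbb R^d$ with masses $|\mu|\ge|\nu|$. The network *carries $\mu$ to $\nu$ at resolution $a$* if

$$
I_0(S)\le\mu(S^a),\qquad I_T([U]_a)\ge\nu(U) \tag{4}
$$

for all sets $S$ of sites and all Borel sets $U$. Here $S^a$ is the set of points within distance $a$ of a site in $S$, and $[U]_a$ is the set of sites within distance $a$ of a point in $U$. Thus a region initially knows at most what $\mu$ assigns to it, and finally knows at least what $\nu$ assigns to it. Define

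$$
W^2(\mu,\nu)=\min_\pi\int|r-r'|^2\,\pi(\mathrm dr,\mathrm dr'), \tag{5}
$$

where $\pi$ has first marginal at most $\mu$ and second marginal $\nu$. For equal masses, $W$ is the usual Wasserstein distance.

**Theorem 1.** *Every network of the form (1) that satisfies (2) and (4) obeys, for every length $\lambda>0$,*

$$
\Sigma\ge\frac{e^{-a/\lambda}}{2\mathcal DT}\Big[W(\mu,\nu)-2\big(2a+(d+1)\lambda\big)\sqrt{|\mu|}\Big]_+^2. \tag{6}
$$

*Let $\Sigma_a(\mu,\nu)$ be the infimum of $\Sigma$ over all such networks, with any number of sites, and over all messages and initial encodings. Then*

$$
\lim_{\varepsilon\to0}\ \lim_{a\to0}\ \Sigma_a\big(\mu,(1-\varepsilon)\nu\big)=\frac{W^2(\mu,\nu)}{2\mathcal DT}. \tag{7}
$$

*Overdamped chains with harmonic springs and static double-well potentials suffice to approach this value.*

*The interaction channel at a moving cut*.—The chain rule adds sites one at a time. To compare it with a dissipation rate, we need a cut that moves continuously.

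Fix a set $K$ of sites. For each boundary bond $e=(i,j)$, with $i\in K$, $j\notin K$ and $J_e=J_{ij}>0$, choose $\theta_e\in(0,1)$ and define the noisy readout

$$
z_e=b_e(x_j)+\sqrt{\omega_e}\,\zeta_e,\qquad \omega_e=\frac{1-\theta_e}{J_e\theta_e}. \tag{8}
$$

The $\zeta_e$ are independent standard Gaussian vectors. Set $Y=(X_K,z)$. The readouts are a device of the proof and do not act on the network. For a spring, $z_e$ is equivalent to observing a Brownian bridge from $x_i$ to $x_j$ at the fraction $\theta_e$ of its length. Such bridges are familiar from the cable construction for the Gaussian free field [16].

For a random vector $V$, write $\delta V=\mathbb E[V|Y,M]-\mathbb E[V|Y]$. Let $g_e=\nabla_{z_e}\ln P(M|Y)$, and define an information density and an information flux by

$$
\rho_e=\frac{\langle|g_e|^2\rangle}{2J_e\theta_e^2},\qquad
\Phi_e=\big\langle g_e\cdot\big(\nabla b_e\,v_j+\omega_e\mathsf C_e^\intercal v_i\big)\big\rangle .
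$$

**Lemma 1.** *Suppose that the forces on $K$ do not depend on $M$ and that the $\theta_e(t)\in(0,1)$ are locally Lipschitz. Then $I(M;Y)$ is locally Lipschitz in time, and almost everywhere*

$$
\frac{\mathrm d}{\mathrm dt}I(M;Y)=\sum_e\big(\rho_e\dot\theta_e+\Phi_e\big)-\sum_{i\in K}\langle|\delta v_i|^2\rangle, \tag{9}
$$

$$
|\Phi_e|\le\sqrt{2J_e\rho_e}\,\big[(1-\theta_e)\sqrt{\sigma_i}+\theta_e\sqrt{\sigma_j}\big]. \tag{10}
$$

The proof is in End Matter A. The last term of (9) has the form of the interaction channel of Ref. [13]. It is the dissipation that becomes visible when $M$ is resolved in addition to $Y$, and here it measures the destruction of information inside the cut.

Bounding an entropy flux by dissipation at a boundary goes back to Holley and Stroock [17]. The additional factor $\sqrt{\rho_e}$ in (10) is what leads to optimal transport. It makes dissipation control $\Phi_e^2/\rho_e$, the kinetic energy of a fluid with density $\rho_e$ and flux $\Phi_e$.

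*The chain rule obeys a transport inequality*.—Give each site a height $h_i\ge0$ and order the sites by decreasing height. The chain rule gives

$$
\int_0^\infty I_t(\{h>s\})\,\mathrm ds=\sum_ih_i\,I(M;X_i|X_{\text{earlier sites}}).
$$

The next theorem limits the growth of this weighted information. We write $S^+$ for $S$ together with all sites coupled to it.

**Theorem 2.** *For the dynamics (1), let $h_i(t)$ be real Lipschitz functions satisfying, almost everywhere,*

$$
\dot h_i+\frac14\sum_jJ_{ij}(h_i-h_j)^2\le0. \tag{11}
$$

*Then*

$$
\int_0^\infty\Big[I_T\big(\{h(T)>s\}\big)-I_0\big(\{h(0)>s\}^+\big)\Big]\mathrm ds\le\Sigma. \tag{12}
$$

*The forces on sites with $h_i(0)\le0$ may depend on $M$.*

*Proof.* We may assume $\dot h_i\le-\epsilon<0$, by subtracting $\epsilon t$ and using monotone convergence as $\epsilon\to0$.

Fix $s>0$ different from all $h_i(0)$ and $h_i(T)$. Take $K=\{h(t)>s\}$. On each boundary bond put $\Delta_e=h_i-h_j$ and $\theta_e=(h_i-s)/\Delta_e$. The cut retreats, since

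$$
\dot\theta_e=\frac{(1-\theta_e)\dot h_i+\theta_e\dot h_j}{\Delta_e}<0.
$$

Sites leave $K$ at finitely many times. Between these times, insert (10) into (9), drop the last term and maximize over $\rho_e\ge0$. A weighted Cauchy–Schwarz inequality then gives

$$
\frac{\mathrm d}{\mathrm dt}I(M;Y)\le\sum_e\frac{J_e\big[(1-\theta_e)\sqrt{\sigma_i}+\theta_e\sqrt{\sigma_j}\big]^2}{2|\dot\theta_e|}
\le\sum_e\frac{J_e\Delta_e}{2}\left[\frac{(1-\theta_e)\sigma_i}{|\dot h_i|}+\frac{\theta_e\sigma_j}{|\dot h_j|}\right]. \tag{13}
$$

The information cannot jump upward when a set $Z$ leaves $K$. To see this, let $\tilde Y$ consist of $X_K$, for the old $K$, and the readouts on bonds from $K\setminus Z$ to the complement of $K$. On those bonds $\theta_e$ stays inside $(0,1)$, so $I(M;\tilde Y)$ is continuous through the event (SM Sec. I). Just before the event, $\tilde Y$ is part of $Y$. Just after it, $Y$ is obtained from $\tilde Y$ by a noisy channel. Data processing gives the claim.

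Data processing also gives $I(M;Y)\le I_0(K^+)$ at time $0$ and $I(M;Y)\ge I_T(K)$ at time $T$. Hence the integrand of (12) is at most the time integral of the right side of (13).

Now integrate over $s$ at fixed $t$. Each bond is crossed at most once, with $|\mathrm ds|=\Delta_e|\mathrm d\theta_e|$. The result is at most

$$
\sum_i\frac{\sigma_i}{4|\dot h_i|}\sum_jJ_{ij}(h_i-h_j)^2\le\sum_i\sigma_i,
$$

by (11). Integrating over $t$ proves (12). ∎

Equation (11) is a discrete Hamilton–Jacobi inequality, and (12) has the dual form of a transport bound. End Matter B derives (6) from it.

For one sender and one receiver, no finite-range correction is needed. Suppose that (2) holds, that the initial state is independent of $M$, and that $M$ enters only the forces in the half-space $\hat n\cdot r\le0$. Let the receiver $B$ lie in $\hat n\cdot r\ge L$. The choice $h_i=(L/\mathcal DT)(\hat n\cdot r_i-Lt/2T)$ gives

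$$
\Sigma\ge\frac{L^2}{2\mathcal DT}\,I_T(B). \tag{14}
$$

*Bistable fronts attain the cost*.—The upper bound in (7) rests on the following construction, proved in SM Sec. II.

**Proposition 1.** *Fix points $r,r'$ at distance $L>0$, and fix $a,\varepsilon>0$. For every sufficiently small prescribed entropy $H(M)>0$, there are a binary message and an overdamped spring chain with static on-site potentials, satisfying (2), such that:*

1. *the joint initial law of the sites farther than $a$ from $r$ does not depend on $M$;*
2. *a site at $r'$ holds at least $(1-\varepsilon)H(M)$ nats about $M$ at time $T$;*
3. *$\Sigma\le(1+\varepsilon)H(M)L^2/(2\mathcal DT)$.*

The mechanism explains the factor of two. A chain rests in a metastable phase, and a rare symbol is sent by launching a front of the stable phase. A front with energy $E_{\rm f}$, in thermal units, dissipates $E_{\rm f}L^2/(\mathcal DT)$ on its trip. A false signal requires the thermal creation of *two* fronts. The symbol can therefore be almost as rare as $e^{-2E_{\rm f}}$, and it then carries almost $2E_{\rm f}$ nats. Rare symbols are the standard route to capacity per unit cost [18].

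To finish the proof of Theorem 1, take an optimal plan $\pi$ in (5). Divide the supports into finitely many cells of diameter less than $a/2$. For each pair of cells with $\pi(C\times C')>0$, choose distinct points $r,r'$ within $a/2$ of all points of $C$ and of $C'$, respectively. We can arrange that $|r-r'|^2$ exceeds its $\pi$-average over $C\times C'$ by at most $\varepsilon'$, where $0<\varepsilon'\le\varepsilon$.

Join these points by independent chains from Proposition 1, with parameters $a/2$ and $\varepsilon'$, whose message entropies sum to $\pi(C\times C')$. Let $M$ be the list of all the binary messages. Both MI and EP add over independent chains.

A chain contributes to $I_0(S)$ only if its source cell lies in $S^a$, so $I_0(S)\le\mu(S^a)$. The set $[U]_a$ contains the receivers of every cell that meets $U$, so $I_T([U]_a)\ge(1-\varepsilon)\nu(U)$. Letting $\varepsilon'\to0$ gives

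$$
\Sigma_a\big(\mu,(1-\varepsilon)\nu\big)\le\frac{W^2(\mu,\nu)}{2\mathcal DT}.
$$

Conversely, $\Sigma_a$ is nondecreasing as $a\downarrow0$. Letting $a\to0$ and then $\lambda\to0$ in (6) bounds its limit from below by $W^2(\mu,(1-\varepsilon)\nu)/(2\mathcal DT)$. A plan for $(1-\varepsilon)\nu$ can be completed to a plan for $\nu$ at extra cost $O(\varepsilon)$, because the supports are bounded. This proves (7). ∎

*Learning at a distance*.—Replace the frozen message by a signal $\dot M=G(M)+\sqrt2\,\xi$ with independent noise. It feels no force from the network and enters only the forces on sites with $\hat n\cdot r_i\le0$. Let $B$ be a set of sites with $\hat n\cdot r_i\ge L$. Its learning rate $\dot I^B$ is the rate at which the motion of $B$ increases $I(M;X_B)$ [19]. Let $\sigma=\sum_i\sigma_i$ be the EP rate of the network sites.

**Theorem 3.** *Under (1) and (2), a steady state of this system satisfies*

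$$
|\dot I^B|^2L^2\le2\mathcal D\,I(M;X|X_B)\,\sigma. \tag{15}
$$

*For an Ornstein–Uhlenbeck signal, $G(M)=-M/t_{\rm c}$, it also satisfies*

$$
\frac{2L^2}{\mathcal D\,t_{\rm c}^2}\,I(M;X_B)\le\sigma. \tag{16}
$$

*Neither constant can be improved.*

The proof is in End Matter C. The learning-rate bounds of Refs. [13,20] control $|\dot I|^2\mathcal R$, where the resistance $\mathcal R$ is an inverse Fisher information. Equation (15) has the same form, with

$$
\mathcal R=\frac{L^2}{2\mathcal D\,I(M;X|X_B)}.
$$

This is the resistance of a conductor of length $L$ whose carriers have mobility $2\mathcal D$. The number of carriers is the information held by the network but not by the receiver. Equation (16) requires no knowledge of the state of the intervening medium.

*Discussion*.—The chain rule assigns information to places, but the assignment depends on the order in which sites are read. Theorem 2 holds for every order, and the optimal transport potential selects one that yields the exact cost. The resulting law contains a single material parameter. It does not involve the number of sites, the on-site forces or the masses.

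The result has limits. The optimal networks use arbitrarily many parallel chains and leave copies of the message along the way. If the density of sites is bounded, or the medium must be reset, (6) and (14) remain valid, but we have not determined the minimum. Jump processes, many-body forces and correlated noise are outside the class (1).

# End Matter

## A. Proof of the information balance, Eqs. (9) and (10)

The Fokker–Planck equation is a continuity equation, $\partial_tp^M=-\nabla\cdot(p^MV)$. An overdamped site has $V_{x_i}=v_i$. An inertial site has $V_{x_i}=u_i$ and $V_{u_i}=(F_i-v_i)/\tau_i$.

Let $q^M(y)$ be the density of $Y$ given $M$, and let $q$ be its average over $M$. Then $q^M$ obeys a continuity equation with velocity $w$, whose components are

$$
w_{X_K}=\mathbb E[V_K|Y,M],\qquad
w_{z_e}=\mathbb E[\nabla b_e\,v_j|Y,M]-\tfrac12\dot\omega_e\nabla_{z_e}\ln q^M.
$$

The last term is the heat equation for the readout noise. For an inertial site $j\notin K$ we have replaced $u_j$ by $v_j$. This is allowed because $Y$ does not involve $u_j$ and $\int\nabla_{u_j}p^M\,\mathrm du_j=0$.

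Put $g=\nabla_y\ln(q^M/q)$, whose $z_e$ component is $g_e$. It satisfies $\mathbb E[g|Y]=0$. Integration by parts, justified in SM Sec. I, gives

$$
\frac{\mathrm d}{\mathrm dt}I(M;Y)=\langle w\cdot g\rangle=\langle\delta w\cdot g\rangle. \tag{A1}
$$

The readouts do not depend on $X_K$. Differentiating the integral that defines $q^M$ therefore gives

$$
g_{X_K}=\delta\big(\nabla_{X_K}\ln p^M\big),\qquad g_e=\delta b_e/\omega_e. \tag{A2}
$$

Consider a site $i\in K$. If it is overdamped, then $\delta w_{x_i}=\delta v_i$ and $g_{x_i}=\delta F_i-\delta v_i$. If it is inertial, then $\delta w_{x_i}=\delta u_i=0$, while $\delta w_{u_i}=(\delta F_i-\delta v_i)/\tau_i$ and $g_{u_i}=\tau_i\,\delta v_i$. In both cases its contribution to (A1) is

$$
\langle\delta v_i\cdot\delta F_i\rangle-\langle|\delta v_i|^2\rangle.
$$

Every term of $F_i$ is a function of $Y$, except the couplings across the cut. By (A2),

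$$
\delta F_i=\sum_{e=(i,j)}\omega_e\mathsf C_eg_e.
$$

This is a function of $(Y,M)$ with zero mean given $Y$, so $\langle\delta v_i\cdot\delta F_i\rangle=\langle v_i\cdot\delta F_i\rangle$. These terms give the second part of $\Phi_e$.

The readout $z_e$ contributes $\langle g_e\cdot\nabla b_e\,v_j\rangle-\frac12\dot\omega_e\langle|g_e|^2\rangle$. The first term completes $\Phi_e$. The second is de Bruijn's identity [21], and it equals $\rho_e\dot\theta_e$ because $\dot\omega_e=-\dot\theta_e/(J_e\theta_e^2)$. This proves (9).

Finally, $\|\nabla b_e\|\le1$ and $\omega_e\|\mathsf C_e\|\le(1-\theta_e)/\theta_e$. Since $\langle|g_e|^2\rangle^{1/2}=\theta_e\sqrt{2J_e\rho_e}$, the Cauchy–Schwarz inequality gives (10). ∎

## B. Proof of the Wasserstein bound, Eq. (6)

For a bounded Lipschitz function $\varphi\ge0$ on $\mathbb R^d$, define

$$
Q_t\varphi(r')=\inf_r\big[\varphi(r)+|r-r'|^2/t\big].
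$$

We use two standard facts. First, $Q_t$ is a semigroup, and $Q_t\varphi$ is Lipschitz in space and time and solves $\partial_tQ_t\varphi+\frac14|\nabla Q_t\varphi|^2=0$ almost everywhere [22]. Second, Kantorovich duality [23] gives

$$
\frac{W^2(\mu,\nu)}{t}=\sup_{\varphi\ge0}\Big[\int Q_t\varphi\,\mathrm d\nu-\int\varphi\,\mathrm d\mu\Big]. \tag{B1}
$$

Unequal masses reduce to equal ones by adding a zero-cost destination for the surplus, which produces the constraint $\varphi\ge0$. The use of this semigroup to prove transport inequalities follows Ref. [24].

Let $Z$ have density $\eta(z)\propto e^{-|z|/\lambda}$, so that $\mathbb E|Z|^2=d(d+1)\lambda^2$. Put $\mathcal D'=e^{a/\lambda}\mathcal D$, fix $t_0>0$, and define

$$
h_i(t)=\frac1{2\mathcal D'}\,\mathbb E\,Q_{t+t_0}\varphi(r_i+Z).
$$

A shift of length at most $a$ changes $\eta$ by a factor of at most $e^{a/\lambda}$. For coupled sites, integrate the gradient along the segment from $r_i$ to $r_j$ and apply Jensen's inequality. This gives

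$$
(h_j-h_i)^2\le\frac{e^{a/\lambda}}{4\mathcal D'^2}\,\mathbb E\big[(r_j-r_i)\cdot\nabla Q_{t+t_0}\varphi(r_i+Z)\big]^2.
$$

Summing with (2), we find

$$
\frac14\sum_jJ_{ij}(h_j-h_i)^2\le\frac{\mathbb E|\nabla Q_{t+t_0}\varphi(r_i+Z)|^2}{8\mathcal D'}=-\dot h_i.
$$

Thus Theorem 2 applies.

Let $a_*=2a+(d+1)\lambda$. If $|r-r_i|\le2a$, then $\mathbb E|r_i+Z-r|^2\le a_*^2$. The definition of $Q$ and the semigroup property give, for such $r$,

$$
2\mathcal D'h_i(0)\le\varphi(r)+\frac{a_*^2}{t_0},\qquad
2\mathcal D'h_i(T)\ge Q_{T+2t_0}\varphi(r)-\frac{a_*^2}{t_0}.
$$

By (4), it follows that

$$
I_0(\{h(0)>s\}^+)\le\mu\big\{\varphi+a_*^2/t_0>2\mathcal D's\big\},
$$

$$
I_T(\{h(T)>s\})\ge\nu\big\{Q_{T+2t_0}\varphi-a_*^2/t_0>2\mathcal D's\big\}.
$$

Insert these into (12), integrate over $s>0$, and use (B1) and $|\nu|\le|\mu|$. We obtain

$$
2\mathcal D'\Sigma\ge\frac{W^2}{T+2t_0}-\frac{W_0^2}{2t_0},\qquad W_0=2a_*\sqrt{|\mu|}.
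$$

If $W>W_0$, the choice $2t_0=TW_0/(W-W_0)$ makes the right side equal to $(W-W_0)^2/T$. Otherwise (6) is trivial. ∎

## C. Proof and sharpness of the learning bounds, Eqs. (15) and (16)

For a fixed observation $Y$, put $\iota=\ln[q(m,y)/(q(m)q(y))]$. The current velocity of the pair $(M,Y)$ in the $m$ direction is $G-\nabla\ln q(m)-\nabla_m\iota$. Test the stationary continuity equation against $\iota$ and use $\mathbb E[\nabla_m\iota|M]=0$. The learning rate of $Y$ is then

$$
\ell(Y):=\langle w\cdot g\rangle=\langle|\nabla_m\iota|^2\rangle. \tag{C1}
$$

This is the mean Fisher information of $Y$ about $M$. It cannot increase when part of $Y$ is discarded, because the new score is a conditional expectation of the old one. In particular, $\ell(Y)\ge\ell(X_B)=\dot I^B\ge0$ whenever $Y$ contains $X_B$.

Take $h_i=\hat n\cdot r_i$. For $0<s<L$, let $Y_s$ be the observation used in Theorem 2, and write $I(s)=I(M;Y_s)$ and $\ell(s)=\ell(Y_s)$. By data processing, $I(s)$ is nonincreasing and lies between $I(M;X_B)$ and $I(M;X)$. Away from the finitely many site heights, de Bruijn's identity gives $|I'(s)|=\sum_e\rho_e/\Delta_e$ almost everywhere.

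The calculation of $\langle w\cdot g\rangle$ in Sec. A is unchanged, so $\ell(s)\le\sum_e\Phi_e$. By (10), Cauchy–Schwarz and convexity of the square,

$$
\ell(s)^2\le|I'(s)|\,c(s),\qquad c(s)=\sum_e2J_e\Delta_e\big[(1-\theta_e)\sigma_i+\theta_e\sigma_j\big].
$$

Integrating bond by bond and using (2) gives $\int_0^Lc\,\mathrm ds\le2\mathcal D\sigma$. Hence

$$
|\dot I^B|^2L^2\le\Big(\int_0^L\ell\,\mathrm ds\Big)^2\le2\mathcal D\sigma\int_0^L|I'|\,\mathrm ds\le2\mathcal D\sigma\,I(M;X|X_B),
$$

which is (15).

The Ornstein–Uhlenbeck signal is Gaussian with variance $t_{\rm c}$. The Gaussian logarithmic Sobolev inequality bounds relative entropy to this law by $t_{\rm c}/2$ times relative Fisher information [25]. Applied to the law of $M$ given $Y_s$, it gives $\ell(s)\ge2I(s)/t_{\rm c}$. We may assume $I(M;X_B)>0$, and then

$$
\Big(\frac{2L}{t_{\rm c}}\Big)^2\le\Big(\int_0^L\frac{\ell}{I}\,\mathrm ds\Big)^2\le2\mathcal D\sigma\int_0^L\frac{|I'|}{I^2}\,\mathrm ds\le\frac{2\mathcal D\sigma}{I(M;X_B)}.
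$$

This is (16).

For sharpness, take a scalar Ornstein–Uhlenbeck signal and overdamped sites $0,\dots,n$ with unit spacing and unit springs. Then $\mathcal D=1$. Let $B=\{n\}$ and $L=n$, and apply the extra force $k_0(\gamma M-x_0)$ to site $0$. The stiffness matrix $\mathsf K$ satisfies $\mathsf K\mathbf 1=k_0e_0$ and $(\mathsf K^{-1})_{nn}=k_0^{-1}+n$.

Given $M$, the chain is Gaussian with covariance $\mathsf K^{-1}+O(\gamma^2)$ and mean $\gamma M\psi$, where $(\mathsf K+t_{\rm c}^{-1})\psi=k_0e_0$. Therefore $v=\gamma M\psi/t_{\rm c}+O(\gamma^2)$. Let $\gamma\to0$ and then $t_{\rm c}\to\infty$, so that $\psi\to\mathbf 1$. To leading order,

$$
\sigma\simeq\frac{\gamma^2(n+1)}{t_{\rm c}},\qquad I(M;X)\simeq\frac{\gamma^2t_{\rm c}k_0}{2},\qquad
I(M;X_B)\simeq\frac{t_{\rm c}}2\dot I^B\simeq\frac{\gamma^2t_{\rm c}k_0}{2(1+nk_0)}.
$$

The ratios of the left to the right sides of (15) and (16) tend to

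$$
\frac n{n+1}\,\frac1{1+nk_0}\qquad\text{and}\qquad\frac n{n+1}\,\frac{nk_0}{1+nk_0},
$$

respectively. Each can be made arbitrarily close to one. ∎

# Supplemental Material

## I. Regularity assumptions

The functions $f_i$, $\mathsf C_{ij}$ and $b_{ij}$ are smooth in the coordinates and continuous in time. They and their spatial derivatives grow at most polynomially, uniformly on $[0,T]$. Each $p^m_t$ is positive and is $C^1$ in $t$ with values in the Schwartz space. In Theorem 3, the same growth condition applies to $G$ and to the dependence of the forces on $M$, and the stationary joint density is a positive Schwartz function.

For overdamped dynamics with static forces whose derivatives of all positive orders are bounded, the Feynman–Kac formula shows that positive Schwartz initial data remain in this class. This covers the chains of Sec. II. The Gaussian example of End Matter C also satisfies the assumptions.

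Since each $b_e$ is Lipschitz, the density of $X_K$ together with any collection of readouts is again positive and Schwartz. Every such function $q$ satisfies

$$
q\ln^2q\le C\sqrt q,\qquad
\frac{|\nabla q(y)|^2}{q(y)}\le2\Big(|\nabla q(y)|+\sup_{|z|\le1}\|\nabla^2q(y+z)\|\Big).
$$

For the second inequality, call the bracket $A$ and apply Taylor's formula to $q(y-\nabla q/A)\ge0$. Thus all logarithms, scores and velocities used above have finite second moments, locally uniformly in $t$ and in $\theta_e\in(0,1)$.

With $\iota^m=\ln(q^m/q)$, the continuity equation gives the pointwise identity

$$
\partial_t\sum_mP(m)\,q^m\iota^m=\sum_mP(m)\big[q^mw^m\cdot\nabla\iota^m-\nabla\cdot(q^m\iota^mw^m)\big].
$$

Both $q^m\iota^mw^m$ and $q^mw^m\cdot\nabla\iota^m$ are integrable by Cauchy–Schwarz. Integrate over a time interval against a spatial cutoff, and let the cutoff tend to one with gradient tending to zero. This proves the integrated form of (A1), and with it local Lipschitz continuity. The same argument justifies (C1) and de Bruijn's identity for a continuous signal.

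## II. Construction of the optimal fronts (Proposition 1)

Put $P=L^2/(\mathcal DT)$. We choose a small $k>0$, then a large integer $n$, and finally a large $\beta$. Constants in $O(k)$ depend only on $P$.

**Step 1. The chain.** Let $R=\lceil\sqrt n\rceil$ and $n'=n+4R$. Place sites $i=1,\dots,n'-1$ at $r+i(r'-r)/n$, joined by springs with $J=\mathcal Dn^2/L^2$. Tie the end sites by the same springs to fixed values $x_0=x_{n'}=0$; these are on-site forces. Condition (2) holds for large $n$.

Measure time in units of $1/J$, so that the duration is $T_n=n^2/P$. Write the coordinate in (1) as $\sqrt{\beta/J}\,x_i$, and choose the on-site potential $\beta U(x_i)$. Then

$$
\dot x=-\nabla\mathcal H+\sqrt{2/\beta}\,\xi,\qquad
\mathcal H=\frac12\sum_i(x_{i+1}-x_i)^2+\sum_iU(x_i). \tag{S1}
$$

We obtain $U$ from a prescribed front, by the inverse method of Ref. [26]. Let

$$
\phi(\alpha)=\frac1{1+e^{-k\alpha}},\qquad w(x)=x(1-x),\qquad\kappa=2\cosh k-2,\qquad c=\frac{(1+k)P}{n}.
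$$

On a neighborhood of $[0,1]$, define

$$
U=U_0-ckU_1,\qquad U_0=w-\frac{\ln(1+\kappa w)}{\kappa},\qquad U_1=\frac{x^2}2-\frac{x^3}3.
$$

Extend $U_0$ smoothly so that it is positive outside $[0,1]$ and quadratic at infinity. Extend $U_1$ smoothly with compact support.

We have $\phi'=kw(\phi)$. Using $\phi(\alpha\pm1)=e^{\pm k}\phi/[1+(e^{\pm k}-1)\phi]$, we also find

$$
\phi(\alpha+1)+\phi(\alpha-1)-2\phi(\alpha)=\frac{\kappa w(\phi)(1-2\phi)}{1+\kappa w(\phi)}=U_0'(\phi).
$$

With $f=-U'$, this says

$$
\phi(\alpha+1)+\phi(\alpha-1)-2\phi(\alpha)+f(\phi(\alpha))=c\,\phi'(\alpha). \tag{S2}
$$

**Step 2. The nucleation barrier.** We use a discrete version of the Modica–Mortola estimate [27]. Let $\mathcal H_0$ be the energy with $U_0$ in place of $U$, and put $k_-=2\tanh(k/2)$, so that $k_-^2=\kappa/(1+\kappa/4)$. Since $0\le w\le1/4$ on $[0,1]$,

$$
U_0\ge\tfrac12k_-^2w_+^2\ \text{ on }\mathbb R,\qquad U_0\le\tfrac12\kappa w^2\ \text{ on }[0,1],
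$$

where $w_+=\max(w,0)$. Let $\Psi(x)=\int_0^xw_+$. Because $w_+$ is 1-Lipschitz,

$$
\begin{aligned}
k_-|\Psi(y)-\Psi(x)|&\le k_-|y-x|\frac{w_+(x)+w_+(y)}2+\frac{k_-}4(y-x)^2\\
&\le\Big(1+\frac{k_-}2\Big)\frac{(y-x)^2}2+\frac{U_0(x)+U_0(y)}2.
\end{aligned}
$$

Sum over bonds. A configuration must rise from zero to its maximum and return to zero, so

$$
\max_ix_i\ge1-2k\quad\Longrightarrow\quad
\mathcal H_0\ge E_k:=\frac{2k_-\Psi(1-2k)}{1+k_-/2}=\frac k3\,[1+O(k)]. \tag{S3}
$$

The ratio $U_1/U_0$ is bounded on $x\le1-k$, and $c\to0$ as $n\to\infty$. Hence, for large $n$,

$$
\max_ix_i\le1-k\quad\Longrightarrow\quad\mathcal H\ge(1-k)\mathcal H_0\ge0. \tag{S4}
$$

**Step 3. The front arrives.** We construct a subsolution of the noiseless equation in the manner of Ref. [28]. Set

$$
\alpha_i(t)=\min\{i-R,\ 3R+Pt/n-i\},\qquad\underline x_i(t)=\phi(\alpha_i(t))-n^{-2}.
$$

For large $n$ we have $\phi(-R)=o(n^{-2})$. Thus $\underline x_0\le0$ and $\underline x_{n'}\le0$ throughout $[0,T_n]$. Also $f'\le-\kappa/2$ on fixed neighborhoods of $0$ and $1$. We claim that, almost everywhere,

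$$
\dot{\underline x}_i\le\underline x_{i+1}+\underline x_{i-1}-2\underline x_i+f(\underline x_i). \tag{S5}
$$

Suppose first that $\alpha_i\le R-1$. The two entries of the minimum sum to at least $2R$, so the neighboring phases are $\alpha_i+1$ and $\alpha_i-1$. By (S2) and $\dot\alpha_i\le P/n$, it is enough that

$$
\frac{kP}{n}\,\phi'+f(\phi-n^{-2})-f(\phi)\ge0.
$$

When $\phi$ is near $0$ or $1$, this follows from $f'<0$. Elsewhere the first term is bounded below by a positive multiple of $1/n$, while the difference of forces is $O(n^{-2})$.

Suppose next that $\alpha_i>R-1$. The time derivative and the discrete Laplacian in (S5) are then $o(n^{-2})$, while $f(\underline x_i)\ge\kappa n^{-2}/2$. This proves (S5).

Let $\bar x(t)$ be the noiseless solution with $\bar x_i(0)=\max\{\underline x_i(0),0\}$. This initial state vanishes for $i\ge4R$. Each site's velocity is increasing in the other coordinates, so the comparison principle gives $\underline x\le\bar x$ and $0\le\bar x\le1$. In particular, for large $n$,

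$$
\bar x_n(T_n)\ge1-2n^{-2}>1-k/2. \tag{S6}
$$

**Step 4. The energy released.** The initial state differs from $\phi(\alpha_i(0))$ by at most $n^{-2}$ at each site, and $U\le U_0$ on $[0,1]$. Therefore

$$
\mathcal H(\bar x(0))\le\sum_{\alpha\in\mathbb Z}\Big[\big(\phi(\alpha+1)-\phi(\alpha)\big)^2+\kappa\,w(\phi(\alpha))^2\Big]+O(1/n).
$$

The first sum is at most $\int\phi'^2=k/6$. The function $w(\phi)^2$ is unimodal, so its sum is at most its integral plus its maximum, namely $1/(6k)+1/16$. Thus $\mathcal H(\bar x(0))\le k/3+O(k^2)$ for large $n$.

At the final time, (S3), (S6) and $U_1\le1/6$ on $[0,1]$ give $\mathcal H(\bar x(T_n))\ge E_k-ckn'/6$. Hence

$$
\mathcal H(\bar x(0))-\mathcal H(\bar x(T_n))\le\frac{kP}6\,[1+O(k)]. \tag{S7}
$$

**Step 5. The encoding.** From now on $k$ and $n$ are fixed and $\beta\to\infty$. Put $E=(1-2k)E_k$, and let $M=1$ with probability $p_*=e^{-\beta E}$ and $M=0$ otherwise.

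Let $\chi(x)$ be a product of smooth one-site cutoffs with values in $[0,1]$. Each equals one for $x_i\le1-2k$ and zero for $x_i\ge1-k$. Choose

$$
p_0^0(x)=Z^{-1}\big(\chi^2+e^{-\beta^2}\big)e^{-\beta\mathcal H},\qquad p_0^1(x)=p_0^0\big(x-\bar x(0)\big).
$$

Both densities are positive Schwartz functions. They have the same marginal on the sites $i\ge4R$. Since $4RL/n\le a$ for large $n$, this proves part 1 of the proposition.

Integration near the origin gives $Z\ge e^{-o(\beta)}$. The term containing $e^{-\beta^2}$ has total weight $e^{-\beta^2+O(\beta)}$. On the support of $\chi$, (S4) bounds $\mathcal H$ below by a positive definite quadratic form. Thus $p_0^0$ concentrates at the origin in mean square, and $\sup p_0^0\le e^{o(\beta)}$.

**Step 6. The common symbol is almost free.** Given $M=0$, the EP rate is

$$
\sigma^0(t)=\beta^{-1}\big\langle|\nabla\ln(p_t^0e^{\beta\mathcal H})|^2\big\rangle.
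$$

On the support of $\nabla\chi$, both (S3) and (S4) apply. Therefore

$$
\sigma^0(0)\le\frac4{\beta Z}\int|\nabla\chi|^2e^{-\beta\mathcal H}\,\mathrm dx\le e^{-\beta(1-k)E_k+o(\beta)}=o(p_*).
$$

We have $\nabla^2\mathcal H\ge-\Lambda$ with $\Lambda$ independent of $\beta$. The semigroup of (S1) then satisfies the gradient bound $|\nabla\mathsf P_t\psi|\le e^{\Lambda t}\mathsf P_t|\nabla\psi|$ [25]. By reversibility, $p_t^0e^{\beta\mathcal H}=\mathsf P_t(p_0^0e^{\beta\mathcal H})$. Cauchy–Schwarz now gives $\sigma^0(t)\le e^{2\Lambda t}\sigma^0(0)$, so the EP given $M=0$ is

$$
\Sigma^0=o(p_*).
$$

Decode by setting $\hat M=1$ if $x_n(T_n)>1-k/2$, and $\hat M=0$ otherwise. Let $\zeta(x_n)$ be a smooth step equal to zero below $1-k$ and one above $1-k/2$. Given $M=0$, the continuity equation implies

$$
\Big|\frac{\mathrm d}{\mathrm dt}\langle\zeta^2\rangle^{1/2}\Big|\le\|\zeta'\|_\infty\sqrt{\sigma^0/\beta}.
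$$

Initially $\langle\zeta^2\rangle\le e^{-\beta^2+O(\beta)}$. Hence $\Pr(\hat M=1|M=0)=o(p_*)$.

**Step 7. The rare symbol.** Given $M=1$, the process converges to $\bar x(t)$ in mean square, by Grönwall's inequality. Equation (S6) gives $\Pr(\hat M=1|M=1)\to1$.

The EP given $M=1$ is

$$
\Sigma^1=\beta\big[\langle\mathcal H\rangle_0-\langle\mathcal H\rangle_{T_n}\big]+S_{T_n}-S_0,
$$

where $S_t$ is the differential entropy of $p_t^1$. Bounded second moments give $S_{T_n}\le O(1)$, and $-S_0\le\ln\sup p_0^0\le o(\beta)$. The mean energies converge to their noiseless values because $\nabla\mathcal H$ is Lipschitz. By (S7),

$$
\Sigma^1\le\beta\,\frac{kP}6\,[1+O(k)]+o(\beta).
$$

**Step 8. Cost per nat.** The message has entropy $H(M)=[1+o(1)]\,p_*\beta E$. For large $\beta$ we have $\Pr(\hat M=1)\le2p_*$. Write the MI as an average of relative entropies and keep only the term $M=1$. This gives

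$$
I(M;x_n(T_n))\ge I(M;\hat M)\ge p_*\Big[\Pr(\hat M=1|M=1)\ln\frac1{2p_*}-\ln2\Big]=[1-o(1)]\,H(M),
$$

which proves part 2.

Since $E=(k/3)[1+O(k)]$, Steps 6 and 7 give

$$
\limsup_{\beta\to\infty}\frac{p_*\Sigma^1+(1-p_*)\Sigma^0}{H(M)}\le\frac P2\,[1+O(k)]=\frac{L^2}{2\mathcal DT}\,[1+O(k)].
$$

Choosing $k$ small proves part 3. Finally, $H(M)$ is continuous in $\beta$ and tends to zero, so it takes every sufficiently small positive value. ∎
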